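# ON THE ELIMINATION OF RANDOMIZATION IN THE LONG-RUN CONTROL OF ATOMLESS PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves in a standard Borel space $X$. At time $t=0,1,\dots$ its state $Y_t$ is seen and a decision $\Delta_t$ is taken from a standard Borel space $A$, subject to $(Y_t,\Delta_t)\in K$. Here $K\subset X\times A$ is a Borel set containing the graph of a Borel map. The next state has distribution $q(\cdot\mid Y_t,\Delta_t)$, where $q$ is a Borel kernel. Except in the second example of Section 4, we assume that the transitions are *atomless*:

$$q(\{y\}\mid x,a)=0\qquad\text{for all }(x,a)\in K,\ y\in X. \tag{1.1}$$

As in Derman [3], $C$ is the class of all rules. The subclass $C'$ consists of the randomized stationary rules $\pi(da\mid x)$, and $C''$ of the nonrandomized stationary rules $\Delta_t=f(Y_t)$, with $f$ Borel. For a real or vector valued function $c$ on $K$ we write

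$$\tilde\Phi_T(c)=T^{-1}\sum_{t=0}^{T-1}c(Y_t,\Delta_t).$$

A probability measure $\mu(dx,da)=m(dx)\pi(da\mid x)$ on $K$ is *invariant* if $m$ is stationary for the transition kernel $P$ of the rule $\pi$. A Borel set $B$ is *absorbing* if $P(B\mid x)=1$ for $m$-almost every $x\in B$. The absorbing sets form a $\sigma$-field $\mathcal I$, and conditioning $\mu$ on one of positive measure gives another invariant measure. If $\mathcal I$ is trivial, $\mu$ is *ergodic*.

For finite systems, Derman [3] showed that every limit of expected frequencies is obtained by a lottery among rules of $C''$, and, under irreducibility, by a single rule of $C'$. We show that under (1.1) a single rule of $C''$ reproduces any finite number of stationary averages. No recurrence, continuity, compactness or transition density is assumed.

**THEOREM 1.** *Assume (1.1). Let $\mu$ be invariant and let $c:K\to\mathbb R^k$ be Borel and $\mu$-integrable.*

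*(a) There are a rule $f\in C''$, states $x_0,\dots,x_k$, vectors $z_0,\dots,z_k$ and probabilities $p_0,\dots,p_k$ such that*

$$\lim_{T\to\infty}E^f_{x_j}|\tilde\Phi_T(c)-z_j|=0\quad(j=0,\dots,k),\qquad \sum_jp_jz_j=\mu(c).$$

*Thus $E^f\tilde\Phi_T(c)\to\mu(c)$ when the initial distribution is $\sum_j p_j\delta_{x_j}$.*

*(b) If every invariant measure is ergodic, a single initial state suffices, with limit $\mu(c)$.*

The elimination of randomization for atomless distributions goes back to Dvoretzky, Wald and Wolfowitz [5]. Feinberg and Piunovskiy [6] established it, with stationary rules, for discounted and uniformly absorbing processes. Theorem 1 is a counterpart for long-run averages.

For average costs, Arapostathis and Yüksel [1] approximate randomized rules by nonrandomized ones under regularity and ergodicity hypotheses. The general existence theorems for constrained problems [7], [11] optimize over the rule and the initial distribution together, and give a randomized rule. In Section 3 we show that under (1.1) it can be replaced by a rule of $C''$.

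This replacement cannot be made within the set of invariant measures. Section 4 gives a compact example in which no rule of $C''$ has a stationary distribution with the required cost. It is therefore essential to work with limits of frequencies, as in [3].

In Theorem 1 the initial distribution is part of the conclusion. The second theorem keeps the given one, at the price of an arbitrarily small error. Let $\bar c$ be the conditional expectation of $\int c(x,a)\pi(da\mid x)$ given $\mathcal I$, under $m$. By the ergodic theorem, $\tilde\Phi_T(c)\to\bar c(x)$ almost surely under $\pi$, for $m$-almost every initial state $x$.

**THEOREM 2.** *Assume (1.1). Let $\mu$ be invariant with state marginal $m$, and let $c:K\to\mathbb R^k$ be Borel and $\mu$-integrable. For every $\epsilon>0$ there is an $f\in C''$ such that*

$$\limsup_{T\to\infty}E_x^f|\tilde\Phi_T(c)-\bar c(x)|\le\epsilon\qquad\text{for $m$-almost every }x.$$

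We do not know whether $\epsilon=0$ is always possible in Theorem 2. Lemma 6 gives a case in which it is. Both theorems concern convergence in mean; almost sure convergence is not asserted.

**2. Proof of Theorem 1.** Fix an invariant $\mu=m\pi$, with $\pi\in C'$. We regard $A$ as a Borel subset of $\Omega=\{0,1\}^{\mathbb N}$ and extend $q$ to $X\times\Omega$ so that (1.1) still holds. Functions on $K$ are extended by zero unless otherwise stated. All functions are Borel.

For functions $g(x,a)$ and $v(x)$ put

$$\pi g(x)=\int g(x,a)\pi(da\mid x),\qquad \hat g=g-\pi g,\qquad qv(x,a)=\int v(y)q(dy\mid x,a).$$

Thus $Pv=\pi(qv)$ and $\mu(qv)=m(v)$. Call $g$ *simple* if it is bounded and depends on $a$ only through a fixed finite number of digits. Simple functions are dense in $L^1(\mu)$. Let $N$ be the set of real functions that are limits in $L^1(\mu)$ of functions $v-qv$ with $v$ bounded.

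For a given $f\in C''$, write

$$\|g\|_x=\limsup_{T\to\infty}E^f_x|\tilde\Phi_T(g)|.$$

This quantity is subadditive, and $|g|\le g'$ implies $\|g\|_x\le\|g'\|_x$. For bounded $v$, the sum $T\tilde\Phi_T(v-qv)$ is $v(Y_0)-v(Y_T)$ plus a martingale with bounded increments. Hence

$$\|v-qv\|_x=0. \tag{2.1}$$

The first three lemmas are forms of known facts. Lemma 1 is Hopf's maximal lemma in the language of the filling scheme (see Neveu [10]). Lemma 2 is the Vitali–Carathéodory theorem with a parameter. Lemma 3 is approximate purification in the manner of Aumann, Katznelson, Radner, Rosenthal and Weiss [2].

**LEMMA 1.** *Let $e:X\times\Omega\to[0,\infty]$ be $\mu$-integrable and let $\eta>0$. There is a $V:X\to[0,\infty]$ such that $\pi(e+qV)\le V+\eta$ everywhere and $m(V>0)\le\mu(e)/\eta$.*

PROOF. Put $v_0=0$ and $v_{n+1}=(\pi e-\eta+Pv_n)^+$. These functions are integrable and increase to a limit $V$, which satisfies the first inequality.

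The integral of $v_{n+1}-Pv_n$ is $m(v_{n+1})-m(v_n)\ge0$. The integrand equals $\pi e-\eta$ on $\{v_{n+1}>0\}$ and is nonpositive elsewhere. Therefore $\eta\, m(v_{n+1}>0)\le\mu(e)$. Let $n\to\infty$. ∎

**LEMMA 2.** *Let $J:X\times\Omega\to[0,\infty]$ and $\beta>0$. There is a Borel $\bar J\ge J$, lower semicontinuous in $a$, such that $\pi\bar J\le\pi J+\beta$ everywhere.*

PROOF. Since $J$ is a countable positive combination of indicators, it is enough to prove the following. For every Borel set $B$ and every $\beta>0$, there is a Borel set $O\supset B$ with open $x$-sections such that $\pi1_{O\setminus B}\le\beta$ everywhere.

Consider the sets which, together with their complements, have this property. They include the products of a Borel set and a cylinder, so it suffices to show that they are closed under countable unions.

Let $B=\bigcup B_j$. Cover $B_j$ by $O_j$ and its complement by $O_j'$, each with error at most $2^{-j}\beta$. Then $\bigcup O_j$ covers $B$ with error at most $\beta$. Let $j(x)$ be the least integer for which the $x$-section of $B\setminus\bigcup_{j\le j(x)}B_j$ has probability at most $\beta$. The set whose $x$-section is that of $\bigcap_{j\le j(x)}O_j'$ covers the complement of $B$ with error at most $2\beta$. ∎

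**LEMMA 3.** *For $i$ in a finite set, let $p_i(y)\ge0$ with $\sum_ip_i(y)=1$, and let $u_i(y)$ be bounded functions with values in a Euclidean space. For every $\delta>0$ there is a Borel choice $i(y)$, with $p_{i(y)}(y)>0$, such that*

$$d(y)=u_{i(y)}(y)-\sum_ip_i(y)u_i(y)$$

*satisfies $\mu(|qd|)\le\delta$.*

PROOF. Take a finite Borel partition of $X$ and attach to its cells $B$ independent variables $\xi_B$, uniform on $(0,1]$. For $y\in B$, let $i(y)$ be the first index at which the partial sums of the $p_i(y)$ reach $\xi_B$.

Each $d(y)$ has mean zero, and different cells are independent. If $|u_i|\le M$, it follows that

$$E|qd(x,a)|^2\le4M^2\sum_Bq(B\mid x,a)^2.$$

Along refining partitions that separate points, the last sum decreases to the mass of the diagonal under the product of $q(\cdot\mid x,a)$ with itself. This mass is zero by (1.1). Hence $E\mu(|qd|^2)\to0$, and some realization has the required property. ∎

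Lemma 3 alone does not control long-run averages. Its error is large only on a set of small $\mu$-measure, but the new rule may spend all its time in that set. We therefore return to $\pi$ near the set. The return is so gradual that it adds little error, however much time the system spends there. We then remove this randomization in turn, and continue indefinitely.

**LEMMA 4.** *Let $0<\epsilon\le1/4$ and $\epsilon_n=2^{-n}\epsilon$. Let $e:K\to[0,\infty]$ satisfy $\mu(e)\le\epsilon$. Let $G_1\subset G_2\subset\cdots$ be finite sets of bounded functions, and let $N_1\subset N_2\subset\cdots$ be finite subsets of $N$.*

*One can construct successively rules $\pi_0=\pi,\pi_1,\dots$ in $C'$, with simple densities $\rho_n$ relative to $\pi$. The sets $G_n$ and $N_n$ need not be named until $\pi_{n-1}$ is known. The construction yields a rule $f\in C''$, functions $\omega_n:X\to[0,1]$ and an absorbing set $X_1$ with the following properties.*

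*(i) We have $m(X_1)\ge1/4$. For $x\in X_1$, both $q(X_1\mid x,f(x))=1$ and $e(x,f(x))<\infty$.*

*(ii) For $x\in X_1$, we have $\|e\|_x\le5\epsilon$, and $\|r\|_x=0$ for all $r\in\bigcup N_n$.*

*(iii) For $x\in X_1$ and every simple $g\in G_n$,*

$$\|\hat g-\omega_n(\pi_{n-1}g-\pi g)\|_x\le\epsilon_n.$$

*(iv) Outside a set of $m$-measure at most $\epsilon$, every $\pi_n(\cdot\mid x)$ is $\pi(\cdot\mid x)$ conditioned on a cylinder. If $h\in G_1$ and $|h|\le1$, then $|m(\pi_nh-\pi h)|\le3\epsilon$ for all $n$.*

PROOF. Set $e=\infty$ outside $K$. By Lemma 1 with $\eta=2\epsilon$, and Lemma 2, there are $W_0(x)\ge0$ and $Q_0(x,a)$, the latter lower semicontinuous in $a$, such that

$$Q_0\ge e+qW_0,\qquad \pi Q_0\le W_0+3\epsilon,\qquad m(W_0>0)\le1/2. \tag{2.2}$$

We shall define nonnegative functions $W_n,Q_n$ along with $\pi_n$. Write $S_n=Q_0+\dots+Q_n$.

Let $k_n(x)$ be the largest $j\le n$ such that every cylinder of length $j$ has $\pi(\cdot\mid x)$-probability either zero or at least $2^{-n}$. For each $x$, $k_n(x)$ increases to infinity. The density $\rho_n(x,\cdot)$ will be constant on cylinders of length $k_n(x)$ and at most $2^n$.

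*Step 1. Reducing the randomization.* Let $n\ge1$ and $B_n=\{\pi S_{n-1}\le n\}$. For $x\in B_n$ we shall choose a cylinder $I_n(x)$ of length $k_n(x)$ with $\pi_{n-1}(I_n(x)\mid x)>0$. Let $\sigma_n(\cdot\mid x)$ be $\pi(\cdot\mid x)$ conditioned on $I_n(x)$. Outside $B_n$ let $\sigma_n=\pi_{n-1}$.

For $g\in G_n\cup\{S_{n-1}\}$, define $d_ng=\sigma_ng-\pi_{n-1}g$ on $B_n$, and $d_ng=0$ elsewhere. Put

$$M_0=0,\qquad M_n=M_{n-1}+n2^n+2\sum_{g\in G_n}\sup|g|.$$

Then $|d_ng|\le M_n-M_{n-1}$, however the cylinders are chosen. Before choosing them, fix

$$\Lambda_n=1+5\cdot2^n,\qquad \beta_n=2^{-n}\epsilon_n,\qquad L_n=12\Lambda_nM_n/\beta_n,\qquad \eta_n=\tfrac13\beta_n\exp(-2L_n).$$

If $I_n(x)$ were drawn with the probabilities $\pi_{n-1}(I\mid x)$, the mean of $\sigma_n$ would be $\pi_{n-1}$, because $\rho_{n-1}$ is constant on these cylinders. By Lemma 3 and the definition of $N$, we can therefore choose the cylinders, and bounded functions $v_r$, so that

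$$Z_n=\sum_{g\in G_n\cup\{S_{n-1}\}}|q(d_ng)|+\sum_{r\in N_n}|r-(v_r-qv_r)|$$

satisfies $\mu(Z_n)\le\epsilon_n\eta_n/\Lambda_n$.

*Step 2. Returning to $\pi$.* Lemma 1 gives $V_n\ge0$ with

$$\pi(\Lambda_nZ_n+qV_n)\le V_n+\eta_n,\qquad m(V_n>0)\le\epsilon_n. \tag{2.3}$$

Define

$$\ell_n=\min\{2,\ L_n^{-1}\log(1+V_n/\eta_n)\},\qquad \chi_n=(\ell_n-1)^+,$$

$$\pi_n=(1-\chi_n)\sigma_n+\chi_n\pi.$$

The density of $\pi_n$ has the properties announced. Put

$$F_n(x,a)=\int|\ell_n(y)-\ell_n(x)|\,q(dy\mid x,a),\qquad \Gamma_n=Z_n+M_nF_n.$$

We have

$$F_n+q\ell_n-\ell_n=2\int(\ell_n(y)-\ell_n(x))^+q(dy\mid x,a).$$

The integrand vanishes if $V_n(x)=\infty$. Otherwise it is at most $L_n^{-1}(V_n(y)+\eta_n)/(V_n(x)+\eta_n)$. Since $PV_n\le V_n+\eta_n$, we obtain

$$\pi(F_n+q\ell_n-\ell_n)\le4/L_n.$$

Apply Lemma 2, with $\beta=\beta_n/3$, to the nonnegative function

$$J_n=\Lambda_nZ_n+qV_n+\Lambda_nM_n(F_n+q\ell_n-\ell_n).$$

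Its majorant satisfies $\pi\bar J_n\le V_n+\eta_n+2\beta_n/3$. Set

$$W_n=V_n+\Lambda_nM_n\ell_n,\qquad Q_n=\bar J_n+\Lambda_nM_n\ell_n.$$

Then $Q_n$ is lower semicontinuous in $a$, and everywhere

$$Q_n\ge\Lambda_n\Gamma_n+qW_n,\qquad \pi Q_n\le W_n+\epsilon_n,\qquad \pi_nQ_n\le\pi Q_n+\epsilon_n. \tag{2.4}$$

The first two inequalities are immediate. For the third, note that $\pi_n=\pi$ where $\chi_n=1$. Where $\chi_n<1$ we have $V_n+\eta_n\le\beta_n/3$, so that $\pi_n\bar J_n\le2^n\pi\bar J_n\le\epsilon_n$. This completes the induction.

*Step 3. The accumulated error.* Let $\omega_{jn}=\prod_{i=j}^n(1-\chi_i)$. The rules satisfy

$$\pi_n-\pi=(1-\chi_n)\{(\pi_{n-1}-\pi)+(\sigma_n-\pi_{n-1})\}. \tag{2.5}$$

Also,

$$|\omega_{jn}(y)-\omega_{jn}(x)|\le\sum_{i=j}^n|\ell_i(y)-\ell_i(x)|.$$

Consequently, for $1\le n\le n'$ and any $g_j\in G_j\cup\{S_{j-1}\}$,

$$\Big|q\Big(\sum_{j=n}^{n'}\omega_{jn'}\,d_jg_j\Big)\Big|
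\le\sum_{j=n}^{n'}\Big\{Z_j+(M_j-M_{j-1})\sum_{i=j}^{n'}F_i\Big\}
\le\sum_{j\ge n}\Gamma_j. \tag{2.6}$$

Put $W=\sum_{n\ge0}W_n$, $S=\sum_{n\ge0}Q_n$ and $X_0=\{W<\infty\}$. By (2.2)–(2.4),

$$S\ge e+\sum_{j\ge1}\Lambda_j\Gamma_j+qW,\qquad \pi S\le W+4\epsilon,\qquad m(W=0)\ge1/4. \tag{2.7}$$

On $X_0$ the differences $D_n=\pi_nS_n-\pi S_n$ are finite, and $D_0=0$. By (2.4) and (2.5),

$$D_n\le(1-\chi_n)(D_{n-1}+d_nS_{n-1})+\epsilon_n.$$

Iterating this inequality gives, on $X_0$,

$$\pi_nS_n\le W+5\epsilon+\sum_{j=1}^n\omega_{jn}\,d_jS_{j-1}. \tag{2.8}$$

*Step 4. The limiting rule.* Let $y\in X_0$. Then $\ell_n(y)\to0$ and $\pi S(y)<\infty$. Hence $\chi_n(y)=0$ and $y\in B_n$ for all large $n$. The cylinders $I_n(y)$ are therefore eventually nested, and they shrink to a point $f(y)\in\Omega$. The map $f$ is Borel.

Put $U(y)=S(y,f(y))$ on $X_0$ and $U=\infty$ elsewhere. Each $S_j$ is lower semicontinuous in $a$, so on $X_0$

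$$U\le\liminf_n\pi_nS_n.$$

Suppose $S(x,a)<\infty$. By (2.7), $(x,a)\in K$ and $q(X_0\mid x,a)=1$. Fatou's lemma, (2.8) and (2.6) give $qU\le qW+5\epsilon+\sum_j\Gamma_j$ at $(x,a)$. Using (2.7) again,

$$e+\sum_{j\ge1}(\Lambda_j-1)\Gamma_j+qU\le S+5\epsilon. \tag{2.9}$$

Let $X_1=\{U<\infty\}\subset X_0$. For $x\in X_0$, $S(x,\cdot)$ is finite $\pi$-almost surely, so (2.9) gives $P(X_1\mid x)=1$. Thus $X_1$ is absorbing, and $m(X_1)\ge m(X_0)\ge1/4$.

For $x\in X_1$, take $a=f(x)$. This decision is admissible, and (2.9) proves the rest of (i). Outside $X_1$ replace $f$ by any admissible Borel map.

Summing (2.9) along the process controlled by $f$, we obtain for $x\in X_1$

$$E^f_x\tilde\Phi_T\Big(e+5\sum_{j\ge1}2^j\Gamma_j\Big)\le5\epsilon+U(x)/T.$$

Hence $\|e\|_x\le5\epsilon$ and

$$\Big\|\sum_{j\ge n}\Gamma_j\Big\|_x\le\epsilon_n. \tag{2.10}$$

If $r\in N_n$, then (2.1) gives $\|r\|_x\le\|Z_j\|_x\le\epsilon_j$ for every $j\ge n$. This proves (ii).

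Let $g\in G_n$ be simple and put $\omega_n=\lim_{n'}\omega_{nn'}$. By (2.5),

$$\sum_{j=n}^{n'}\omega_{jn'}\,d_jg=(\pi_{n'}g-\pi g)-\omega_{nn'}(\pi_{n-1}g-\pi g).$$

On $X_1$ these functions converge boundedly to

$$v(y)=\hat g(y,f(y))-\omega_n(y)(\pi_{n-1}g(y)-\pi g(y)).$$

By (2.6), $|qv|\le\sum_{j\ge n}\Gamma_j$ at every pair $(x,f(x))$ with $x\in X_1$. Now (2.1) and (2.10) give $\|v\|_x\le\epsilon_n$, which is (iii).

Finally, the first assertion of (iv) holds outside $\bigcup_{n\ge1}\{V_n>0\}$. For $h$ as in (iv),

$$|m(\pi_nh-\pi_{n-1}h)|\le|\mu(q(d_nh))|+2m(\chi_n>0)\le3\epsilon_n.$$

Summation proves the second assertion. ∎

We next remove the remaining error. The argument uses the duality between extremality and density in $L^1$, which goes back to Douglas [4].

**LEMMA 5.** *Suppose that $h\in L^\infty(\mu)$ satisfies $\mu(h(v-qv))=0$ for all bounded $v$, and $\mu(h\hat g)=0$ for all simple $g$. Then $h$ is almost everywhere equal to an $\mathcal I$-measurable function of the state.*

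PROOF. Since $\mu(\hat hg)=\mu(h\hat g)=0$ for all simple $g$, we have $h=\pi h$ almost everywhere. For every real $t$, the signed measure $(h-t)m$ is then stationary for $P$. The positive part of a finite stationary signed measure is stationary. Hence $\{h>t\}$ is absorbing. ∎

Let $\mathcal D(\mu)$ be the space of $h\in L^\infty(\mu)$ such that $\mu(h)=0$ and $\mu(h(v-qv))=0$ for all bounded $v$. These are the $h$ for which $(1+th)\mu$ is invariant for small $|t|$.

**LEMMA 6.** *Suppose that $\mu$ is ergodic and $\mathcal D(\mu)$ is finite dimensional. Let $c_1,\dots,c_k$ be $\mu$-integrable and let $m(B)=1$. There are an $f\in C''$ and a set $X_1\subset B$ of measure one, which the system never leaves under $f$, such that*

$$\|c_i-\mu(c_i)\|_x=0\qquad(x\in X_1,\ i=1,\dots,k).$$

PROOF. Take a basis $h_1,\dots,h_d$ of $\mathcal D(\mu)$ with $|h_l|\le1$. By Lemma 5 and ergodicity, no nonzero member of $\mathcal D(\mu)$ annihilates every $\hat g$ with $g$ simple. So there are simple $g_1,\dots,g_d$ with $\mu(\hat g_jh_l)=\delta_{jl}$.

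For integrable $g$ put

$$g^\circ=g-\mu(g)-\sum_l\mu(gh_l)\hat g_l. \tag{2.11}$$

The annihilator of $N$ is spanned by $1,h_1,\dots,h_d$, and each of these annihilates $g^\circ$. By the Hahn–Banach theorem, $g^\circ\in N$.

Let $b=2\sum_l\sup|g_l|$, and choose $0<\epsilon\le1/4$ with $7\epsilon b<1$. Apply Lemma 4 with $e=0$ on states in $B$ and $e=\infty$ elsewhere. As each $\pi_n$ is constructed, define the simple function $s_n=\rho_n1_{\{\rho_n\ge1\}}$. Use

$$G_n=\{g_1,\dots,g_d,\ h_1,\dots,h_d,\ s_0,\dots,s_{n-1}\},$$

$$N_n=\{c_1^\circ,\dots,c_k^\circ,\ (\hat s_0)^\circ,\dots,(\hat s_{n-1})^\circ\}.$$

By (i) and ergodicity, $X_1\subset B$ and $m(X_1)=1$. Fix $x\in X_1$ and put $\lambda=\sum_l\|\hat g_l\|_x$, which is finite. We show that $\lambda=0$.

Outside the exceptional set in (iv) we have $s_n=\rho_n$, and so $\pi(s_n\hat h_l)=\pi_nh_l-\pi h_l$. On the exceptional set both sides are at most $2$ in absolute value. Therefore

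$$|\mu(\hat s_nh_l)|=|\mu(s_n\hat h_l)|\le3\epsilon+4\epsilon.$$

By (2.11) and (ii),

$$\|\hat s_n\|_x\le7\epsilon\lambda. \tag{2.12}$$

Consider the nonnegative function $\tau_n=\omega_n\,\pi((\rho_{n-1}-1)^+)$. Since $\pi\rho_{n-1}=1$,

$$|\omega_n(\pi_{n-1}g_l-\pi g_l)|\le2\tau_n\sup|g_l|.$$

By the definition of $s_{n-1}$,

$$\tau_n\le\omega_n(\pi_{n-1}s_{n-1}-\pi s_{n-1}).$$

Applying (iii) to these two inequalities, and using (2.12), we get

$$\lambda\le b\|\tau_n\|_x+d\epsilon_n,\qquad \|\tau_n\|_x\le7\epsilon\lambda+\epsilon_n.$$

Let $n\to\infty$. Then $\lambda\le7\epsilon b\lambda$, so $\lambda=0$. The lemma follows from (2.11) and (ii), applied to the $c_i$. ∎

**LEMMA 7.** *If $\mu$ is invariant and $c:K\to\mathbb R^k$ is $\mu$-integrable, there is an invariant $\nu$ such that $c$ is $\nu$-integrable, $\nu(c)=\mu(c)$, and $\dim\mathcal D(\nu)\le k+1$.*

PROOF. Invariance is expressed by the countably many equations $\nu(1_B-q1_B)=0$, with $B$ in a countable generating algebra of $X$. Give $K$ a Polish topology, with the same Borel sets, in which these integrands and $c$ are continuous ([9], Theorem 13.11).

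Choose increasing compact sets $K_n$ with $\int_{K\setminus K_n}(1+|c|)\,d\mu\le2^{-n}$. The function

$$\Psi=(1+|c|)\sum_{n\ge1}1_{K\setminus K_n}$$

is lower semicontinuous, and $\mu(\Psi)\le1$.

Let $\mathcal P$ be the set of invariant $\nu$ with $\nu(\Psi)\le1$ and $\nu(c)=\mu(c)$. Its members satisfy $\int_{K\setminus K_n}(1+|c|)\,d\nu\le1/n$. Thus they are tight, and $c$ is uniformly integrable under them. It follows that $\mathcal P$ is nonempty, convex and weakly compact. Let $\nu$ be an extreme point.

If $\dim\mathcal D(\nu)>k+1$, some nonzero $h\in\mathcal D(\nu)$ has $|h|\le1$, $\nu(hc)=0$ and $\nu(h\Psi)=0$. Then both $(1+h)\nu$ and $(1-h)\nu$ belong to $\mathcal P$, which is impossible. ∎

We can now prove Theorem 1. Take $\nu$ as in Lemma 7. If $B$ is absorbing for $\nu$, then $1_B-\nu(1_B)\in\mathcal D(\nu)$. Hence, up to null sets, the absorbing sets are generated by a finite partition $B_1,\dots,B_r$ into sets of positive measure.

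The measures $\nu_j$ obtained by conditioning on $B_j$ are ergodic. Extension by zero embeds $\mathcal D(\nu_j)$ in $\mathcal D(\nu)$, so Lemma 6 applies to each $\nu_j$. It gives a rule $f_j$ and a nonempty subset of $B_j$ that is never left under $f_j$. From every state of that subset, $\tilde\Phi_T(c)$ converges in mean to $\nu_j(c)$.

Let $f=f_j$ on $B_j$. The vector $\mu(c)=\nu(c)$ is a convex combination of the $\nu_j(c)$, and by Carathéodory's theorem $k+1$ of them suffice. This proves (a). Under the hypothesis of (b), $r=1$. ∎

**3. Corollaries of Theorem 1.** For a rule $R\in C$ and an initial distribution $\xi$, write

$$J_i(R,\xi)=\limsup_{T\to\infty}E^R_\xi\tilde\Phi_T(c_i).$$

**COROLLARY 1.** *Let $X$ and $A$ be Polish, and let $q$ be atomless and weakly continuous on $K$. Let $c_0,\dots,c_k:K\to[0,\infty)$ be lower semicontinuous, with $\{c_0\le t\}$ compact for every $t$. Consider the minimization of $J_0$ over all pairs $(R,\xi)$ subject to $J_i\le\gamma_i<\infty$ for $i=1,\dots,k$. If some feasible pair has $J_0<\infty$, there is an optimal pair whose rule belongs to $C''$.*

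PROOF. The reduction to invariant measures is standard [7]. For a feasible pair with $J_0<\infty$, the expected state-decision frequencies are tight. Every weak limit point $\mu$ is invariant, because $E\tilde\Phi_T(v-qv)\to0$ for bounded continuous $v$. By lower semicontinuity, $\mu(c_i)\le J_i$ for each $i$.

The invariant measures that satisfy the constraints and a finite bound on $\mu(c_0)$ form a compact set, so one of them minimizes $\mu(c_0)$. Apply Theorem 1(a) to it and to $(c_0,\dots,c_k)$. ∎

The next result corresponds to Corollary 3 of [3]. Irreducibility is not required, and $C''$ takes the place of $C'$.

**COROLLARY 2.** *Let $X$ and $A$ be Polish, $K$ compact, $q$ atomless and weakly continuous, and $c:K\to\mathbb R^k$ continuous. Every limit point of $E_\xi^R\tilde\Phi_T(c)$, for any $R$ and $\xi$, is the limit of $E_{\xi'}^f\tilde\Phi_T(c)$ for some $f\in C''$ and some $\xi'$. For every continuous $g$, the minimum over $(R,\xi)$ of $\limsup_Tg(E^R_\xi\tilde\Phi_T(c))$ is attained with $R\in C''$.*

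PROOF. As above, every limit point has the form $\mu(c)$ with $\mu$ invariant. These vectors form a compact set. By Theorem 1(a), each of them is a limit under a rule of $C''$. ∎

**COROLLARY 3.** *Suppose that the measures $q(\cdot\mid x,a)$ are atomless and all have the same null sets. If $\mu$ is invariant and $c:K\to\mathbb R^k$ is bounded, there is an $f\in C''$ under which $\tilde\Phi_T(c)\to\mu(c)$ in mean from every initial state.*

PROOF. A set of probability one for one transition has probability one for all of them. Hence every invariant measure is ergodic. Apply Lemmas 7 and 6. The resulting set $X_1$ is entered in one step from every state, and bounded convergence completes the proof. ∎

**4. Two counter-examples.** One might try to prove Theorem 1 by finding an invariant measure, carried by the graph of a rule of $C''$, with the same integral of $c$ as $\mu$. Such a measure need not exist, even under the hypotheses of Corollary 2.

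Let $A=\{0,1\}$, $X=(A\times[0,1])^{\mathbb N}$ and $K=X\times A$. Decision $a$ takes the state $(x_0,x_1,\dots)$ to $((a,\zeta),x_0,x_1,\dots)$, where $\zeta$ is uniform on $[0,1]$. This kernel is atomless and weakly continuous. The left shift $\theta$ recovers the old state from the new one. Consequently, the state marginal of every invariant measure is $\theta$-invariant.

Let $m$ be the product measure under which all the digits are fair and all the real coordinates are uniform. It is ergodic for $\theta$. Jenkinson [8] proved that an ergodic measure of a continuous map of a compact metric space is the unique minimizer, among the invariant probabilities of the map, of the integral of some continuous function. Let $c(x)$ be such a function for $m$.

The pair $(Y_0,\Delta_0)$ is a function of $Y_1$. Hence there is just one invariant measure $\mu$ with marginal $m$, namely the one that tosses a fair coin at every state. It is the only invariant measure with cost $m(c)$. No rule of $C''$ therefore has a stationary distribution with that cost, although Theorem 1 gives a rule of $C''$ whose average cost converges to it.

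The second example shows that in Theorem 2 one cannot replace (1.1) by the assumption that $m$ is atomless. Let $X=[0,1]$ and $A=\{0,1\}$. Decision 0 leaves the state unchanged, and decision 1 draws a new state uniformly. Lebesgue measure and a fair coin form an ergodic invariant measure, under which $c(x,a)=a$ has mean $1/2$.

Under a rule of $C''$, decision 0, once made, is repeated forever. Thus $\tilde\Phi_T(c)$ tends to 0 or 1, and $E_x^f|\tilde\Phi_T(c)-1/2|\to1/2$ for every $x$.

**5. Proof of Theorem 2.** Fix $0<\delta\le1/4$ with $6k\delta\le\epsilon$. We first show that every absorbing set $B$ of positive measure contains an absorbing set $X_1$, with $m(X_1)\ge m(B)/4$, on which the conclusion holds for a rule that never leaves $X_1$.

Condition $\mu$ on $B$, and denote the resulting invariant measure by $\mu_B$. This does not change $\bar c$ on $B$. Each coordinate $c_i-\bar c_i$ is annihilated by the bounded $\mathcal I$-measurable functions. By Lemma 5 and the Hahn–Banach theorem, we can write

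$$c_i-\bar c_i=(v_i-qv_i)+\hat g_i+r_i,\qquad \sum_i\mu_B(|r_i|)\le\delta,$$

with $v_i$ bounded and $g_i$ simple.

Apply Lemma 4 to $\mu_B$, with $\delta$ in place of $\epsilon$. Take $e=\sum_i|r_i|$ on states in $B$ and $e=\infty$ elsewhere. Take $G_n=\{g_1,\dots,g_k\}$ and $N_n=\emptyset$. By (i), the resulting absorbing set $X_1$ lies in $B$, has $m(X_1)\ge m(B)/4$, and is never left under the resulting rule.

Let $x\in X_1$. Since $\pi_0=\pi$, property (iii) with $n=1$ gives $\|\hat g_i\|_x\le\delta/2$. Property (ii) gives $\|r_i\|_x\le5\delta$. Together with (2.1), these yield

$$\sum_{i=1}^k\|c_i-\bar c_i\|_x\le6k\delta\le\epsilon. \tag{5.1}$$

To obtain the conclusion from (5.1), we also need $\bar c(Y_t)=\bar c(x)$ for all $t$. Since $\bar c$ is $\mathcal I$-measurable, the pairs $(x,a)$ for which

$$q(\{y:\bar c(y)=\bar c(x)\}\mid x,a)<1$$

form a $\mu$-null Borel set. In the application of Lemma 4, set $e=\infty$ on this set as well. This changes none of the estimates. By (i), $\bar c(Y_t)$ is then almost surely constant from every $x\in X_1$. Thus (5.1) gives

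$$\limsup_{T\to\infty}E_x^f|\tilde\Phi_T(c)-\bar c(x)|\le\epsilon\qquad(x\in X_1).$$

Now begin with $B=X$, and repeat the construction on the complement of the sets already obtained, as long as it has positive measure. After $n$ steps that complement has measure at most $(3/4)^n$. We obtain countably many disjoint Borel sets whose union has measure one, each with a rule that never leaves it.

Use these rules on their respective sets, and any admissible Borel map elsewhere. The resulting rule belongs to $C''$ and has the required property. ∎
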